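# Expected Improvement Needs No Adjustment: Near-Optimal Bayesian Regret for Matérn and Squared Exponential Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most regret bounds for expected improvement (EI) under noise concern modified rules, with an inflated variance, a randomized incumbent or an evaluation cost. We analyze EI itself when the objective is drawn from the Gaussian process prior. For the squared exponential kernel and every Matérn kernel, in every dimension, its expected cumulative regret after $N$ evaluations is $\tilde O(\sqrt N)$. No algorithm improves on this by more than logarithmic factors. The result is sharp in a second sense: for Matérn priors, multiplying the posterior standard deviation by any constant $\omega<1$ raises the regret exponent to $1-\omega^2/2$. We also show that EI reaches expected simple regret $\delta$ after $(1+\lambda^2/\delta^2)\,\mathrm{polylog}(1/\delta)$ evaluations at noise level $\lambda\ge0$. Without noise, it therefore converges at a stretched exponential rate, even on nowhere differentiable sample paths.

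## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) to the values seen so far and querying the maximizer of an acquisition function. The best known acquisition function is the expected improvement (EI) of Mockus (1975) and Jones et al. (1998). It has a closed form and no exploration parameter.

Two losses are in common use. The *simple regret* measures the quality of the final recommendation. The *cumulative regret* charges for every evaluation, as is appropriate when each one affects a customer or a patient.

EI looks only one step ahead, and its theory under noise mostly concerns modified rules. Hu et al. (2022) add an evaluation cost and multiply the posterior standard deviation by a factor of order $\sqrt{\gamma_n}$, where $\gamma_n$ is the maximum information gain. Proofs based on confidence bands need such inflation. A band is at least of order $\sqrt{\log N}$ standard deviations wide, and that far into the Gaussian tail, EI has shrunk by a power of $N$.

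This leaves a basic question: *does EI have to be adjusted at all?* We answer it in the Bayesian model from which EI is derived.

**Firstly**, ordinary EI has expected cumulative regret $\tilde O(\sqrt N)$ for every smoothness and dimension, and this is optimal up to logarithmic factors. **Secondly**, one bound controls its simple regret at all noise levels, giving $\tilde O(N^{-1/2})$ with noise and $O(e^{-N^c})$ without. **Thirdly**, for Matérn priors ordinary EI lies exactly at a threshold: any constant reduction of its variance costs a power of $N$. We also determine the best noise-free expected simple regret of any algorithm, up to the constant in the exponent.

The main tool replaces the confidence band. Under any sampling rule, the posterior probability that $f$ exceeds a level *somewhere* is, up to negligible errors, within a polylogarithmic factor of the largest probability that it does so at *one point* (Lemma 6).

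Section 2 gives background and Section 3 specifies the algorithm. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 concludes. Supporting lemmas are proved in Appendix A.

## 2 Problem Statement and Background

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $a^+=\max(a,0)$, and put $h(z)=z\Phi(z)+\phi(z)$. The notation $\tilde O$ hides powers of $\log N$. Positive constants $c,C$ may change between occurrences. In Section 4 they depend only on the dimension, the kernel and the parameter $\omega$ introduced below.

The objective $f$ is maximized over $D=[0,1]^d$. A query $x_n$ returns $y_n=f(x_n)+\lambda e_n$. Write $f^*=\max_Df$, $\Delta(x)=f^*-f(x)$ and $\|f\|_\infty=\max_D|f|$. If $\hat x_N$ is the final recommendation, the cumulative regret and the expected simple regret are
$$R_N=\sum_{n=1}^N\Delta(x_n),\qquad S_N=E\,\Delta(\hat x_N).$$

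### 2.1 Gaussian Processes

The kernel $k$ is either the squared exponential (SE) kernel or a Matérn kernel of smoothness $\nu>0$. Its length-scales are fixed and $k(x,x)=1$. The SE spectral density is Gaussian, and the Matérn spectral density is comparable to $(1+|w|)^{-2\nu-d}$. For the SE kernel we set $\nu=\infty$.

Let $P_n$ and $E_n$ denote conditioning on the first $n$ queries and observations. For any adaptive rule, the posterior is the GP given by the usual fixed-design formulas (Bect et al., 2019). Its mean and variance are
$$\mu_n(x)=k_{xX}(K_{XX}+\lambda^2I)^{-1}Y,\qquad \sigma_n^2(x)=1-k_{xX}(K_{XX}+\lambda^2I)^{-1}k_{Xx},$$
with a pseudo-inverse when $\lambda=0$. Linear functionals of $f$ remain jointly Gaussian under $P_n$, and their variances do not increase.

### 2.2 Expected Improvement

Given an incumbent value $\xi_n$, EI queries a maximizer of $E_n(f(x)-\xi_n)^+$. When $\lambda=0$ and $\xi_n$ is the best observed value, this is the efficient global optimization rule of Jones et al. (1998) with fixed hyperparameters.

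### 2.3 Related Works

Without noise, Vazquez and Bect (2010) and Bect et al. (2019) proved that EI is consistent. Bull (2011) obtained polynomial rates over the reproducing kernel Hilbert space (RKHS) of the kernel. Faster rates on sample paths are known for algorithms designed for that purpose. See de Freitas et al. (2012) for smooth paths, and Calvin et al. (2017) and Grill et al. (2018) for Brownian motion.

With noise and an RKHS objective, Wang and de Freitas (2014), Tran-The et al. (2022) and Hu et al. (2022) analyze EI with an inflated variance. The last of these gives $R_N=O(\gamma_N\sqrt{N\log N})$. For Matérn kernels $\gamma_N=\tilde O(N^{d/(2\nu+d)})$ (Vakili et al., 2021), so this yields sublinear regret only when $d<2\nu$. S. Wang et al. (2026) obtain the corresponding simple regret rate with a quantile incumbent.

In the Bayesian model, GP-UCB has regret $\tilde O(\sqrt{N\gamma_N})$ (Srinivas et al., 2010). So does EI with an incumbent drawn by posterior sampling (Takeno et al., 2025). For sufficiently smooth priors, $\tilde O(\sqrt N)$ is known for GP-UCB (Iwazaki, 2025) and Thompson sampling (Takeno and Iwazaki, 2026). Scarlett (2018) proved that this order is optimal for smooth priors in dimension one.

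The closest work is that of J. Wang et al. (2025). They proved that ordinary EI has sublinear regret in the Bayesian model, with the two incumbents used here. Their high-probability bounds have exponent at least $3/4$. For finitely many alternatives, Ryzhov (2016) showed that EI samples inferior alternatives only logarithmically often. The threshold in Theorem 2(b) reflects the same sparse exploration.

## 3 The Expected Improvement Algorithm

### 3.1 Initial Design

The algorithm starts from any deterministic design of $n_0\ge1$ points. One point suffices.

### 3.2 Acquisition Function

The incumbent is either $\xi_n=\max_{i\le n}\mu_n(x_i)$, as in Hu et al. (2022), or $\xi_n=\max_D\mu_n$. The recommendation $\hat x_n$ is a point attaining it. For a constant $\omega>0$, define
$$\alpha_n(x)=\int\big(\mu_n(x)-\xi_n+\omega\sigma_n(x)z\big)^+\phi(z)\,dz .$$
For $n\ge n_0$, the algorithm queries $x_{n+1}\in\arg\max_D\alpha_n$, with a fixed measurable rule for ties. **Ordinary EI is the case $\omega=1$.** We abbreviate
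$$a_n=\mu_n(x_{n+1})-\xi_n,\qquad s_n=\sigma_n(x_{n+1}),\qquad \eta_n=\max_D\alpha_n,\qquad g_n=E_nf^*-\xi_n .$$
When $s_n>0$, put $z_n=a_n/(\omega s_n)$, so that $\eta_n=\omega s_nh(z_n)$. Note that $g_n=E_n\Delta(\hat x_n)$. Hence $0\le g_n\le2E_n\|f\|_\infty$ and $S_n=Eg_n$.

### 3.3 Evaluation Cost

The EIC algorithm of Hu et al. (2022) maximizes $\alpha_n$ over the points whose standardized improvement $z$ satisfies $(N-n)h(z)\ge h(-z)$. If there are none, it resamples the incumbent. We will see that at a fixed positive noise level this test can affect only the last $O(\sqrt{N\log N})$ queries.

## 4 Regret Analysis of EI

### 4.1 Reproducing Kernel Hilbert Space

Let $H$ be the RKHS of $k$ on $\mathbb R^d$. For a Matérn kernel it is the Sobolev space $H^s$ with $s=\nu+d/2$, up to equivalence of norms. We use two standard facts. First, for $\lambda>0$,
$$\sigma_n^2(x)=\sup_{0\ne\psi\in H}\frac{\psi(x)^2}{\|\psi\|_H^2+\lambda^{-2}\sum_{i\le n}\psi(x_i)^2}.\tag{1}$$
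Second, there is a linear isometry $\psi\mapsto W_\psi$ from $H$ into the centered Gaussian variables such that, for every measurable set $B$ of paths,
$$P(f\in B+\psi)=E\Big[1_B(f)\exp\big(-W_\psi-\tfrac12\|\psi\|_H^2\big)\Big].\tag{2}$$
This is the Cameron–Martin formula.

### 4.2 Regret Upper Bounds

#### 4.2.1 Statement

We assume the following.

**(A1)** $f$ is a continuous centered GP with an SE or Matérn kernel $k$.

**(A2)** The $e_n$ are standard normal, independent of each other and of $f$, and $0\le\lambda\le1$.

**(A3)** The algorithm computes the posterior with this $k$ and this $\lambda$.

Any other fixed upper bound on $\lambda$ would only change constants.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Let $\lambda>0$, $N\ge3$ and $\varrho=\min(1,\omega^2)$. Then*
$$ER_N\le Cn_0+C\,N^{1-\varrho}\big(1+\lambda\sqrt N\big)^{\varrho}\log^C(N/\lambda).$$

*(b) Let $\omega=1$, $\lambda\ge0$ and $0<\delta\le1/3$. Then $S_N\le\delta$ whenever*
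$$N\ge n_0+C\big(1+\lambda^2/\delta^2\big)\log^C(1/\delta).$$

**Remark.** The theorem needs no differentiability of $f$, and the maximizer may lie on the boundary. The dimension and the smoothness affect only constants and powers of the logarithm. Expectations include the draw of $f$, so these are not worst-case bounds over an RKHS ball.

**Corollary 1.** *Let $\omega=1$ and fix $n_0$.*

*(a) For fixed $\lambda>0$, $ER_N=\tilde O(\sqrt N)$ and $S_N=\tilde O(N^{-1/2})$.*

*(b) For $\lambda=0$, $S_N\le Ce^{-N^c}$.*

*The cumulative bound also holds for $n_0=O(\sqrt N)$, and for EIC.*

#### 4.2.2 Proof of Theorem 1

We first state seven lemmas. The first collects elementary properties of EI. Its part (b) is a supermartingale property of the kind used by Bect et al. (2019).

**Lemma 1.** *For $n\ge n_0$:*

*(a) $\eta_n\le a_n^++\omega s_n/2$. If $a_n<0<s_n$, then $\eta_n\le\omega\phi(z_n)$.*

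*(b) $E_ng_{n+1}\le g_n-a_n^+$. In particular, $\sum_{n\ge n_0}Ea_n^+\le C$.*

*(c) If $\lambda>0$, then $h(z_n)\ge\phi(0)(1+n/\lambda^2)^{-1/2}$ and $z_n\ge-\sqrt{\log(1+n/\lambda^2)}$.*

Fix $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant, and put $L=\log(1/\varepsilon)$. Constant factors are absorbed into $L^C$. Let $m=\lfloor\nu\rfloor$ for a Matérn kernel and $m=\lceil CL\rceil$ for the SE kernel.

Call a set a *$u$-patch* if there is a polynomial $p$ of degree at most $m$, whose coefficients lie in the closed linear span of the values of $f$, such that $E(f(x)-p(x))^2\le u^2$ at every point $x$ of the set. Being a patch is a deterministic property.

**Lemma 2.** *For a Matérn kernel, every cube of side $r\le1$ is a $Cr^\nu$-patch. For the SE kernel, $D$ is an $\varepsilon^2$-patch.*

The next lemma controls the near-optimal points at all scales at once. Its proof is a perturbation argument in the spirit of the isolation lemma of Mulmuley et al. (1987). Grill et al. (2018) bound a related expected count for Brownian motion. A closed dyadic cube $Q\subset D$ of side $2^{-j}$ has *generation* $j$. It is *competitive* if $\min_Q\Delta\le2^{-j\nu}$.

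**Lemma 3.** *For a Matérn kernel and an integer $J\ge1$, with probability at least $1-e^{-J}$, the generations $0,\dots,J$ contain at most $CJ$ competitive cubes in total.*

These two lemmas give the event on which we work.

**Lemma 4.** *There are a finite set $A\subset D$ with $\log|A|\le CL$ and an event $G$, determined by $f$, with $P(G)\ge1-\varepsilon^6$, on which the following hold.*

*(a) $\|f\|_\infty\le L$ and $\max_Af\ge f^*-\varepsilon/4$.*

*(b) For all $u\ge\varepsilon^2$ and $t\ge1$, the set $\{\Delta\le tu\}$ is covered by at most $CLt^{d/\nu}$ $u$-patches.*

*(c) For every query sequence, $v\in[\varepsilon,1]$ and $t\ge1$,*
$$\#\{n:\ s_n\ge v,\ \Delta(x_{n+1})\le ts_n\}\le L^Ct^{d/\nu}(1+\lambda^2/v^2).$$

Call time $n$ *regular* if $P_n(G^c)\le\varepsilon^2$. By the maximal inequality for nonnegative martingales,
$$P(\text{some time is not regular})\le\varepsilon^4.\tag{3}$$

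The next bound holds whatever the covariance of the coefficients. Its proof combines the packing argument of Dudley (1978) with a theorem of Warren (1968).

**Lemma 5.** *Let $p$ be a polynomial on $\mathbb R^d$ of degree at most $m$ with centered jointly Gaussian coefficients. Suppose that the standardized values of $p$ at $K$ points of positive variance are pairwise at $L^2$ distance at least $\theta\in(0,1]$. Then $K\le(C(m+1)/\theta)^{2d}$.*

The key lemma applies to every sampling rule.

**Lemma 6.** *At a regular time $n$, for every $\zeta\in\mathbb R$,*
$$P_n(f^*\ge\zeta+\varepsilon)\le L^C\sup_{x\in D}P_n(f(x)\ge\zeta)+4\varepsilon^2.$$

The last lemma applies it to EI. Call round $n\ge n_0$ *$v$-exploratory* if time $n$ is regular, $s_n\ge v$ and $|a_n|\le Ls_n$.

**Lemma 7.**

*(a) At every regular time $n\ge n_0$, $g_n\le L^C\eta_n^\varrho+3\varepsilon$.*

*(b) Let $v\in[\varepsilon,1]$. Given the history at any stopping time, the expected number of $v$-exploratory rounds from that time on is at most $L^C(1+\lambda^2/v^2)$.*

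**Proof of Theorem 1(a).** Take $\varepsilon=\varepsilon_0\lambda/N$. Sums run over $n_0\le n<N$. Each initial query has expected regret at most $C$, and $E_n\Delta(x_{n+1})=g_n-a_n$. Hence
$$ER_N\le Cn_0+E\sum(-a_n)^++E\sum g_n.\tag{4}$$

**Bounding the first sum.** Lemma 1(c) gives $a_n\ge-Ls_n$. Put $I_n=1\{a_n\le s_n\}$. A round with $I_n=1$ and $s_n\ge v$ is $v$-exploratory if its time is regular. By (3) and Lemma 7(b),
$$E\sum s_nI_n\le2N\varepsilon+\int_\varepsilon^1\min\{N,\,L^C(1+\lambda^2/v^2)\}\,dv\le L^C(1+\lambda\sqrt N)=:U.$$
Thus $E\sum(-a_n)^+\le LU$.

**Bounding the second sum.** By Lemma 1(a), $\eta_n\le(1+\omega)a_n^++\omega s_nI_n$. Lemma 1(b) then gives
$$E\sum\eta_n\le CU.\tag{5}$$
By (3) and the Cauchy–Schwarz inequality, irregular times contribute at most $C\varepsilon^2$ to each $Eg_n$. Lemma 7(a) and Jensen's inequality yield
$$E\sum g_n\le CN\varepsilon+L^CN^{1-\varrho}U^\varrho .$$
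Substitute both bounds into (4), and use $1+\lambda\sqrt N\le N$. ∎

**Proof of Theorem 1(b).** It suffices to prove $S_N\le C\delta$ for small $\delta$. Take $\varepsilon=\delta^2$. Let $\tau$ be the first time $n\ge n_0$ that is irregular or has $g_n\le\delta$. By Lemma 7(a), there is $M=L^C$ such that
$$\delta<g_n\le M\eta_n\qquad(n_0\le n<\tau).$$

Call such a round *greedy* if $a_n\ge\eta_n/2$. In a greedy round, Lemma 1(b) gives $E_ng_{n+1}\le(1-\frac1{2M})g_n$. If $Y_n$ counts the greedy rounds before $n\wedge\tau$, it follows that
$$g_{n\wedge\tau}\,e^{Y_n/(2M)}\ \text{ is a supermartingale.}\tag{6}$$

In any other round before $\tau$, Lemma 1(a) gives $s_n\ge\eta_n\ge\delta/M\ge\varepsilon$, and hence $a_n\le s_n$. If $a_n<0$, it also gives $\phi(z_n)\ge\varepsilon$, so $|z_n|\le\sqrt{2L}$. The round is therefore $(\delta/M)$-exploratory.

Let $T=\lceil L^C(1+\lambda^2/\delta^2)\rceil$ bound the expectation in Lemma 7(b) for $v=\delta/M$. Apply Markov's inequality after each block of $2T$ exploratory rounds. This shows that more than $2qT$ such rounds occur with probability at most $2^{-q}$.

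Take $q=\lceil2L\rceil$. Let $B$ be the event that there are more than $2qT$ such rounds or that some time is irregular. Then $P(B)\le2\varepsilon$.

Suppose that $N\ge n_0+2qT+2ML$. Outside $B$, either $g_{N\wedge\tau}\le\delta$ or $Y_N\ge2ML$. Optional stopping, (6) and the Cauchy–Schwarz inequality give
$$S_N\le Eg_{N\wedge\tau}\le\delta+e^{-L}Eg_{n_0}+C\sqrt{P(B)}\le C\delta.\qquad∎$$

**Proof of Corollary 1.** Only the statement about EIC needs an argument. A maximizer of $\alpha_n$ passes the cost test if $z_n\ge0$. If $z_n<0$, then $h(-z_n)\le1+|z_n|$. By Lemma 1(c), it then passes whenever $N-n\ge C_\lambda\sqrt{N\log N}$. So EIC agrees with EI until the last $O(\sqrt{N\log N})$ rounds, and each of those has expected regret at most $2E\|f\|_\infty$. ∎

## 5 Lower Bounds

In this section constants may also depend on $\lambda$.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) Fix $\lambda>0$. For all large $N$, every algorithm has $ER_N\ge\sqrt N/\log^CN$.*

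*(b) Fix a Matérn kernel, $\lambda>0$, $n_0$ and $0<\omega<1$. For infinitely many $N$, EI has $ER_N\ge cN^{1-\omega^2/2}/\log^4N$.*

*(c) Fix a Matérn kernel and $\lambda=0$. The infimum of $S_N$ over all algorithms is $\exp\big(-\Theta(N^{2\nu/(2\nu+d)})\big)$.*

For a Matérn prior with $\lambda>0$ and $n_0$ fixed, Theorems 1 and 2 determine the regret exponent of EI for every $\omega>0$:
$$\limsup_{N\to\infty}\frac{\log ER_N}{\log N}=\max\Big\{\frac12,\ 1-\frac{\omega^2}2\Big\}.$$

**Proof of (a).** We compare $f$ with a small translate, as Scarlett (2018) does in dimension one. In this proof put
$$L=\log N,\quad \beta=\min(\nu,2),\quad u=N^{-1/2}L^{-2},\quad t=u^{1/\beta},\quad u'=(t/L^3)^\beta .$$
Let $\Omega$ be the event that the maximum of $f$ over $D'=[-1,2]^d$ is attained only in $[1/4,3/4]^d$. It has positive probability, because $f$ has full support in $C(D')$. On $\Omega$, outside a set of probability $o(1)$, two further properties hold.

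1. The set $S=\{x\in D':\Delta(x)\le u'\}$ lies in $D$ and is covered by $CL$ cubes of side $2t/L^3$.
2. We have $\Delta\le L$ on $D'$, and for $x\in D$ and $|v|\le1$,
$$|f(x+v)-f(x)-1_{\{\nu>1\}}\nabla f(x)^Tv|\le L^2\max(|v|,t)^\beta .$$

For $\nu\le2$, property 1 follows from Lemma 3. For $\nu>2$, the paths are $C^2$. At each point the gradient and the Hessian are independent and nondegenerate. Hence all critical points in $D'$ are almost surely nondegenerate (Azaïs and Wschebor, 2009, Proposition 6.5), and property 1 follows from Taylor's theorem.

For property 2, the spectral representation bounds the standard deviation of the remainder by $C\sqrt L\max(|v|,t)^\beta$. By Dudley's entropy bound and Gaussian concentration, taking the supremum costs another factor $C\sqrt L$.

Let $V$ be independent and uniform on the ball of radius $t$, and put $\tilde f=f(\cdot+V)$. By stationarity, $\tilde f$ has the law of $f$. On the event above, $f$ and $\tilde f$ have the same maximum over $D$. Their $u'$-optimal sets can meet only if $V\in S-S$, which has probability at most $CL^{2-3d}=o(1)$.

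We claim that
$$(\tilde f-f)^2\le CL^4u(u+\Delta)\quad\text{on }D.\tag{7}$$
For $\nu\le1$ this is immediate from property 2. For $\nu>1$, property 2 and the bound $f\le f^*$ on $D'$ give $r|\nabla f(x)|\le\Delta(x)+L^2r^\beta$ for $t\le r\le1$. Choose $r=\min\{1,t\sqrt{1+\Delta(x)/u}\}$. Since $t\le\sqrt u$ and $\beta\le2$, we get $t|\nabla f|\le CL^2\sqrt{u(u+\Delta)}$. This proves (7).

Let $R(f)$ be the expected regret for the fixed objective $f$. If $R(f)\le Nu$, then (7) bounds the Kullback–Leibler divergence between the runs on $f$ and $\tilde f$ by $CL^4Nu^2\le C$. Apply the Bretagnolle–Huber inequality to the event that at least half of the queries lie in $S$. It gives $R(f)+R(\tilde f)\ge cNu'$. The same bound is trivial if $R(f)>Nu$. Taking expectations proves (a). ∎

**Proof of (b).** Call round $n$ *distant* if $z_n\le-1$ and $s_n\ge1/\log n$. We first show that almost surely infinitely many rounds are distant.

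By (5) and Fatou's lemma, $\liminf\eta_n=0$. The $C(D)$-valued martingale $\mu_n$ converges uniformly, so it is bounded. Hence $\sigma_n(x)$ decreases to zero at every $x$, uniformly by Dini's theorem. The limit of $\mu_n$ is therefore $f$.

Applying (1) to a compactly supported bump shows that every ball in $D$ receives infinitely many queries. Thus $\xi_n\to f^*$. Since $f$ is not constant, $a_n$ stays below a negative number along a subsequence. On it, $z_n\to-\infty$, and Lemma 1(c) eventually gives $s_n\ge1/\log n$. This proves the claim.

In a distant round, $\omega\phi(0)\sigma_n(\hat x_n)=\alpha_n(\hat x_n)\le\omega s_nh(z_n)$. Therefore
$$g_n\ge E_n(f(x_{n+1})-\xi_n)^+-E_n(\xi_n-f(\hat x_n))^+\ge s_n\big[h(\omega z_n)-h(z_n)\big].$$
The function $h$ is strictly increasing, and $h(z)\sim\phi(z)/z^2$ as $z\to-\infty$. So the bracket is at least $ce^{-\omega^2z_n^2/2}/z_n^2$. Lemma 1(c) now gives $g_n\ge cn^{-\omega^2/2}/\log^2n$.

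By the Borel–Cantelli lemma, for infinitely many $j$ the interval $[2^j,2^{j+1})$ contains a distant round with probability at least $j^{-2}$. Put $N=2^j$, and stop the nonnegative supermartingale $g_n$ at the first such round. This gives $S_N\ge cN^{-\omega^2/2}/\log^4N$. Finally, Lemma 1(b) gives
$$ER_N\ge\sum_{n=n_0}^{N-1}E(g_n-a_n)\ge(N-n_0)S_N-C.\qquad∎$$

**Proof of (c).** Put $\vartheta=2\nu/(2\nu+d)$.

*Lower bound.* It suffices to consider deterministic algorithms. Let $b=N^{-\vartheta\nu/d}$. The small-ball estimate of van der Vaart and van Zanten (2011, Lemma 3) gives
$$P(\|f\|_\infty\le b)\ge e^{-Cb^{-d/\nu}}=e^{-CN^\vartheta}.$$
Choose $N+2$ bumps of height $3b$, supported in disjoint balls of radius $cN^{-1/d}$ inside $D$. Each has squared $H$-norm at most $Cb^2N^{2\nu/d}=CN^\vartheta$.

The queries and the recommendation always miss one of the supports. So the support of one fixed bump $\psi$ is missed on an event $B\subset\{\|f\|_\infty\le b\}$ of probability at least $e^{-CN^\vartheta}$. Adding $\psi$ to a function in $B$ does not change the run, so the simple regret on $B+\psi$ is at least $b$. By (2) and the Cauchy–Schwarz inequality,
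$$P(B+\psi)\ge P(B)^2e^{-\|\psi\|_H^2}\ge e^{-CN^\vartheta}.$$

*Upper bound.* Take $\varepsilon$, $L$ and $A$ as in Lemma 4. On a cube of generation $j$, interpolate $f$ on a tensor grid of $(\lfloor\nu\rfloor+1)^d$ points. By Lemma 2, the error has standard deviation at most $C2^{-j\nu}$. Put $w_j=C\sqrt L\,2^{-j\nu}$, and let $J=O(L)$ be the first generation with $w_J\le\varepsilon$. With probability at least $1-\varepsilon^2$, all errors at points of $A$ are at most $w_j$, for every $j\le J$.

Start from $D$. In each generation, keep the cubes whose best interpolated value on $A$ is within $2w_j$ of the overall best, and subdivide them. A cube containing the best point of $A$ always survives. In generation $J$, recommend the best interpolated point. On $G$, its regret is at most $3\varepsilon$.

Every surviving cube has $\min_Q\Delta\le Cw_j$. It therefore has a competitive ancestor at most $j_1$ generations above it, where $2^{j_1\nu}\asymp\sqrt L$. By Lemma 3, with probability $1-O(\varepsilon^2)$ the procedure uses at most $CL\,2^{j_1d}\le CL^{1/\vartheta}$ queries. Truncate it at this budget. Its expected simple regret is then $O(\varepsilon)$. Taking $L=cN^\vartheta$ finishes the proof. ∎

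## 6 Conclusion

When the GP model is correct, ordinary EI attains the optimal order of cumulative regret up to logarithmic factors. Neither variance inflation nor an evaluation cost can improve the exponent, and for Matérn priors any constant variance deflation makes it worse.

Three questions remain open. Our powers of the logarithm are not optimized. We have not shown that the noise-free exponent $c$ of EI equals the optimal value $2\nu/(2\nu+d)$. Finally, the analysis does not cover misspecified hyperparameters or the worst case over an RKHS ball.

## Appendix A. Proof of Supporting Lemmas

**Proof of Lemma 1.** Part (a) follows from $(a+b)^+\le a^++b^+$, from $s_n\le1$, and from $h(z)\le\phi(z)$ for $z\le0$.

For (b), both incumbents satisfy $\xi_{n+1}\ge\max\{\mu_{n+1}(\hat x_n),\mu_{n+1}(x_{n+1})\}$. Hence $E_n\xi_{n+1}\ge\xi_n+a_n^+$. Summing over $n$ and using $g_n\ge0$ gives the second claim.

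For (c), take $\psi=k(\cdot,x)$ in (1) to get $\sigma_n^2\ge(1+n/\lambda^2)^{-1}$. Then
$$\omega h(z_n)\ge\eta_n\ge\alpha_n(\hat x_n)\ge\omega\phi(0)(1+n/\lambda^2)^{-1/2}.$$
If $z_n<0$, use $h(z_n)\le\phi(z_n)$. ∎

**Proof of Lemma 2.** Write $f(x)=\int e^{iw^Tx}\,\mathcal Z(dw)$. For a Matérn kernel, replace $e^{iw^Tx}$ by its Taylor polynomial of degree $m$ at the center of the cube when $|w|\le1/r$, and by zero otherwise. Since $m+1>\nu$, the mean squared error is at most
$$C\int\min(1,r|w|)^{2m+2}|w|^{-2\nu-d}\,dw=Cr^{2\nu}.$$
For the SE kernel, use the Taylor polynomial for all $w$. The Gaussian moments bound the mean squared error by $C^{m+1}/(m+1)!\le\varepsilon^4$. ∎

**Proof of Lemma 3.** All cubes below have generation at most $J$. Put $b_j=2^{1-j\nu}$. For $\zeta\in\mathbb R$, let $T_\zeta$ be the family of cubes $Q$ with $\max_Qf\ge\zeta-b_j$, where $j$ is the generation of $Q$. This family is closed under taking parents.

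*Step 1: bumps.* For $Q$ of generation $j$, let $\psi_Q$ be a smooth function with values in $[0,2b_j]$ that equals $2b_j$ on $Q$. Its support lies in the open concentric cube of twice the side. We take all the $\psi_Q$ to be rescaled copies of one function. We claim that
$$\Big\|\sum_Qc_Q\psi_Q\Big\|_H^2\le C_0\sum_Qc_Q^2.\tag{8}$$

Let $v_j$ be the part of the sum from generation $j$, and let $\rho_j$ be the Euclidean norm of its coefficients. Bounded overlap gives $\|v_j\|_{H^q}\le C2^{j(q-s)}\rho_j$ for integers $q\ge0$. Interpolation extends this to real $q\ge0$. For $i\le j$,
$$|\langle v_i,v_j\rangle_H|\le C\|v_i\|_{H^{2s}}\|v_j\|_{L^2}\le C2^{-(j-i)s}\rho_i\rho_j .$$
Summing proves (8).

Write $W_Q=W_{\psi_Q}$. By (8), the covariance matrix of these variables has norm at most $C_0$. So any $r$ of them satisfy $E\exp(\sum W_Q^2/(4C_0))\le2^{r/2}$. There are at most $(e2^d)^r$ parent-closed families of size $r$. A union bound shows that, with probability at least $1-e^{-J}/3$,
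$$\sum_{Q\in T}W_Q^2\le C_1|T|\quad\text{for every parent-closed }T\text{ with }|T|\ge J.\tag{9}$$

*Step 2: disjoint translates.* Choose an integer $j_0$ with $2\sum_{i\ge1}2^{-ij_0\nu}<1$. Sort the cubes into $2^dj_0$ classes, according to their generation modulo $j_0$ and the parities of their integer coordinates. Within a class, bumps of the same generation have disjoint supports.

Fix a class $\mathcal C$ and a level $\zeta$. For $S\subset\mathcal C$, put
$$\psi_S=\sum_{Q\in S}\psi_Q,\qquad B_S=\{f:\ f^*\le\zeta,\ S\subset T_\zeta\}.$$
The sets $B_S+\psi_S$ are pairwise disjoint. To see this, suppose that $f+\psi_S=f'+\psi_{S'}$ with $f\in B_S$, $f'\in B_{S'}$ and $S\ne S'$. Take a cube of least generation $j$ in the symmetric difference, say $Q\in S\setminus S'$. On $Q$,
$$f'-f\ge2b_j-2\sum_{i\ge1}b_{j+ij_0}>b_j .$$
Hence $\max_Qf'>\zeta$, a contradiction.

Sum (2) over all $S$ and use (8). This gives
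$$E\Big[1\{f^*\le\zeta\}\prod_{Q\in T_\zeta\cap\mathcal C}\big(1+e^{-W_Q-C_0/2}\big)\Big]\le1.\tag{10}$$

*Step 3: counting.* Let $\zeta$ range over the multiples of $2^{-J\nu}$ in $[-CJ,CJ]$. There are at most $e^{CJ}$ of them. By Markov's inequality, with probability at least $1-e^{-J}/3$, the variable inside (10) is at most $e^{C_2J}$ for all these levels and all classes.

With probability at least $1-e^{-J}/3$, one of the levels satisfies $f^*\le\zeta\le f^*+2^{-J\nu}$. Its family $T_\zeta$ contains every competitive cube. If $|T_\zeta|\ge J$, then by (9) at least half of its members have $W_Q^2\le2C_1$. A fixed fraction of those lie in one class, so the corresponding product is at least $e^{c|T_\zeta|}$. Thus $|T_\zeta|\le CJ$. ∎

**Proof of Lemma 4.** (a) The paths are Hölder continuous, and their Hölder norm has Gaussian tails by Fernique's theorem. Take $A$ to be a grid of mesh $\varepsilon^C$.

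(b) For the SE kernel this is Lemma 2. For a Matérn kernel, apply Lemma 3 with $J=\lceil CL\rceil$. Let $j\ge0$ be the largest integer with $2^{-j\nu}\ge\min(tu,1)$. Then $j\le J$, and the competitive cubes of generation $j$ cover $\{\Delta\le tu\}$. Their side is at most $2(tu)^{1/\nu}$. By Lemma 2, each splits into $Ct^{d/\nu}$ $u$-patches.

(c) We use the information gain identity of Srinivas et al. (2010), with a low-rank split as in Vakili et al. (2021). Suppose that $r$ queries lie in one $(v/4)$-patch and have $s_n\ge v$. Let $K$ be their prior covariance matrix, and put $w^2=\lambda^2+v^2$. Discarding all other queries and raising the noise variance to $w^2$ can only increase posterior variances. Hence
$$\log\det(I+w^{-2}K)\ge r\log(1+v^2/w^2)\ge\frac{rv^2}{2w^2}.$$

On the other hand, $K\preceq2K_1+2K_2$, where $K_1$ and $K_2$ are the covariance matrices of the polynomial and of the remainder. The matrix $K_1$ has rank at most $(m+1)^d$ and trace at most $4r$. The matrix $K_2$ has trace at most $rv^2/16$. So
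$$\log\det(I+w^{-2}K)\le(m+1)^d\log(1+8r/w^2)+\frac{rv^2}{8w^2}.$$
With $y=rv^2/w^2$, we obtain $\frac38y\le(m+1)^d\log(1+8y/v^2)$. Thus $y\le L^C$, which means $r\le L^C(1+\lambda^2/v^2)$.

Queries with $v\le s_n<2v$ and $\Delta(x_{n+1})\le ts_n$ lie in $\{\Delta\le2tv\}$. By (b), this set is covered by $CLt^{d/\nu}$ such patches. Sum over the $O(L)$ dyadic ranges of $s_n$. ∎

**Proof of Lemma 5.** Two standard, jointly Gaussian variables at $L^2$ distance at least $\theta$ have opposite signs with probability at least $\theta/\pi$. Draw $q=d+\lceil2\pi\theta^{-1}\log K\rceil$ independent copies of $p$. Since $\binom K2e^{-q\theta/\pi}<1$, with positive probability the $K$ points have distinct sign vectors with no zero entries.

Warren's theorem states that $q\ge d$ real polynomials of degree at most $m+1$ in $d$ variables realize at most $(4e(m+1)q/d)^d$ such vectors. Therefore
$$K^{1/d}\le C(m+1)\theta^{-1}(1+\log K)\le C(m+1)\theta^{-1}K^{1/(2d)}.\qquad∎$$

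**Proof of Lemma 6.** Fix the history and work under $P_n$. Write $\pi(\zeta)=\sup_xP_n(f(x)\ge\zeta)$, and let $\zeta_0+\varepsilon$ be a median of $f^*$. We first prove
$$P_n(f^*\ge\zeta+\varepsilon)\le L^C\pi(\zeta)+2\varepsilon^2\qquad(\zeta\ge\zeta_0).\tag{11}$$
If $\mu_n(x)\ge\zeta$ somewhere, then $\pi(\zeta)\ge1/2$ and (11) is trivial. So assume that $\mu_n<\zeta$ on $D$.

*Step 1: the points that can exceed the level.* Where $\sigma_n>0$, put $Z=(f-\mu_n)/\sigma_n$. Let $\kappa=C\sqrt L$. By a union bound, there is an event $F$ with $P_n(F)\ge1-\varepsilon^2$ on which
$$|f(x)-\mu_n(x)|\le\kappa\sigma_n(x),\qquad |Z(x)-Z(x')|\le\kappa\|Z(x)-Z(x')\|_{L^2(P_n)}$$
for all $x,x'\in A$ at which these expressions are defined. Set
$$B=\{x\in A:\ \mu_n(x)+\kappa\sigma_n(x)\ge\zeta+3\varepsilon/4\}.$$
This set is determined by the history. Every $x\in B$ satisfies
$$\kappa\sigma_n(x)\ge3\varepsilon/4,\qquad t(x):=\frac{\zeta-\mu_n(x)}{\sigma_n(x)}\in(0,\kappa].$$

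*Step 2: $B$ splits into few highly correlated classes.* Since $\zeta\ge\zeta_0$, the event $F\cap G\cap\{f^*\le\zeta+\varepsilon\}$ has positive probability. For any one path in this event and every $x\in B$,
$$\Delta(x)\le\varepsilon/4+2\kappa\sigma_n(x)\le3\kappa\sigma_n(x).$$
Put $\theta=1/(6\kappa^2)$, and apply Lemma 4(b) to that path. It shows that each set $\{x\in B:v\le\sigma_n(x)<2v\}$ is covered by $L^C$ patches of error $\theta v$. Only $O(L)$ dyadic values of $v$ occur, and each has $\theta v\ge\varepsilon^2$. The existence of this cover is a deterministic statement about $B$, so the chosen path plays no further role.

On such a patch, with polynomial $p$, the variable $Z(x)$ is within $L^2$ distance $\theta$ of $(p(x)-E_np(x))/\sigma_n(x)$. It is therefore within $2\theta$ of the standardized value of $p(x)$. Apply Lemma 5 to a maximal $\theta$-separated set of these values. The points of the patch then split into $L^C$ classes, on each of which $Z$ has $L^2$ diameter at most $6\theta$.

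Altogether, $B$ splits into $L^C$ classes. On $F$, the function $Z$ varies by at most $1/\kappa$ within each class.

*Step 3: one representative per class.* In each class choose a point minimizing $t$. On $F\cap G\cap\{f^*\ge\zeta+\varepsilon\}$, some $x'\in A$ has $f(x')\ge\zeta+3\varepsilon/4$. Then $x'\in B$ and $Z(x')\ge t(x')$. Its representative $x$ satisfies $Z(x)\ge t(x)-1/\kappa$.

The normal hazard rate at $t$ is at most $1+t^+$. Since $t(x)\le\kappa$,
$$\Phi(-t(x)+1/\kappa)\le C\,\Phi(-t(x))\le C\pi(\zeta).$$
Summing over the representatives proves (11).

Finally, let $\zeta<\zeta_0$. Applying (11) at $\zeta_0$ gives $1/2\le L^C\pi(\zeta_0)+2\varepsilon^2\le L^C\pi(\zeta)+2\varepsilon^2$. Doubling this inequality completes the proof. ∎

**Proof of Lemma 7.** We first show that, for every $x$ and $u>0$,
$$P_n(f(x)\ge\xi_n+u)\le C(\eta_n/u)^\varrho.\tag{12}$$
This is clear if $\sigma_n(x)=0$. For $\omega\ge1$ it follows from Markov's inequality, since $\alpha_n(x)$ increases with $\omega$.

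For $\omega<1$, put $t=(\xi_n+u-\mu_n(x))/\sigma_n(x)$. Markov's inequality gives $\Phi(-t/\omega)\le\eta_n/u$. Moreover, $\Phi(-t)\le C\,\Phi(-t/\omega)^{\omega^2}$. This is trivial for $t\le0$, and for $t>0$ it follows from $\Phi(-t)\asymp e^{-t^2/2}/(1+t)$. This proves (12).

At a regular time, Lemma 6 now gives
$$P_n(f^*-\xi_n\ge u+\varepsilon)\le L^C(\eta_n/u)^\varrho+4\varepsilon^2.\tag{13}$$

(a) At such a time $P_n(\|f\|_\infty\le L)>1/2$. Hence $|\mu_n|\le L$, and Gaussian concentration gives $P_n(f^*>L+r)\le e^{-r^2/2}$ for $r\ge0$. Integrating tails,
$$g_n\le2\varepsilon+\int_\varepsilon^{3L}\big[L^C(\eta_n/u)^\varrho+4\varepsilon^2\big]\,du+\int_L^\infty e^{-r^2/2}\,dr\le L^C\eta_n^\varrho+3\varepsilon .$$

(b) In a $v$-exploratory round, $\eta_n\le(L+\omega)s_n$ and $\varepsilon\le s_n$. By (13), $f^*-\xi_n\le L^Cs_n$ with posterior probability at least $7/8$. Therefore, with posterior probability at least $1/2$, this bound holds, $G$ occurs, and $f(x_{n+1})\ge\mu_n(x_{n+1})-2s_n$. Since $a_n\ge-Ls_n$, these events imply $\Delta(x_{n+1})\le L^Cs_n$. Thus
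$$1\{\text{round }n\text{ is }v\text{-exploratory}\}\le2P_n\big(G,\ s_n\ge v,\ \Delta(x_{n+1})\le L^Cs_n\big).$$
Sum over $n$ from the stopping time on, and take the conditional expectation. By Lemma 4(c), at most $L^C(1+\lambda^2/v^2)$ of the events on the right occur on any run. ∎

## References

- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Bect, J., Bachoc, F. and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- Calvin, J. M., Hefter, M. and Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. *J. Complexity* 39.
- de Freitas, N., Smola, A. and Zoghi, M. (2012). Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*.
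- Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6.
- Grill, J.-B., Valko, M. and Munos, R. (2018). Optimistic optimization of a Brownian. *NeurIPS*.
- Hu, S., Wang, H., Dai, Z., Low, B. K. H. and Ng, S. H. (2022). Adjusted expected improvement for cumulative regret minimization in noisy Bayesian optimization. arXiv:2205.04901.
- Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
- Jones, D. R., Schonlau, M. and Welch, W. J. (1998). Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13.
- Mockus, J. (1975). On Bayesian methods for seeking the extremum. *Optimization Techniques IFIP Technical Conference*.
- Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.
- Ryzhov, I. O. (2016). On the convergence rates of expected improvement methods. *Oper. Res.* 64.
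- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Takeno, S., Inatsu, Y., Karasuyama, M. and Takeuchi, I. (2025). Regret analysis of posterior sampling-based expected improvement for Bayesian optimization. *TMLR*.
- Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Tran-The, H., Gupta, S., Rana, S. and Venkatesh, S. (2022). Regret bounds for expected improvement algorithms in Gaussian process bandit optimization. arXiv:2203.07875.
- Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. *JMLR* 12.
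- Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* 140.
- Wang, J., Wang, H., Ng, S. H. and Petra, C. G. (2025). Bayesian optimization with expected improvement: no regret and the choice of incumbent. arXiv:2508.15674.
- Wang, S., Xia, J., Wang, H. and Ng, S. H. (2026). Principled design of expected improvement for continuous simulation optimization. arXiv:2610.18434.
- Wang, Z. and de Freitas, N. (2014). Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758.
- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
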